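# Optimal PAC algorithms in relative precision for reduced bases with costly sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each step, a greedy reduced basis method maximizes, in relative precision, the distance from $K$ functions to the current reduced space. We determine, up to logarithmic factors, how many point evaluations the method needs when the functions are bounded and the evaluations carry a sub-Gaussian noise of parameter $\gamma\ge0$. If the Kolmogorov $n$-width is at most a small multiple of $\varepsilon$ and $n\le\varepsilon^{-2}$, a reduced space of accuracy $\varepsilon$ is obtained from $K(1+\gamma\sqrt n)/\varepsilon^2$ evaluations, all steps included. No algorithm, greedy or not, can use fewer. For a fixed noise level and widths decaying like $n^{-\alpha}$ with $\alpha\ge1/2$, the optimal cost is therefore $K\varepsilon^{-2-1/(2\alpha)}$. This is less than the cost of fitting the functions in the reduced space. We also obtain matching bounds for a single step at relative precision $\tau$, for snapshots that must themselves be sampled, and for infinite parameter sets.

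## 1 Introduction

Let $(D,\rho)$ be a probability space and $\{u(\xi):\xi\in\Xi\}$ a family of $K$ functions in $L^2(\rho)$. Let $V$ be a subspace of dimension $n$, with orthogonal projector $P_V$. The subject of this paper is the problem
$$\max_{\xi\in\Xi}\ \mu(\xi),\qquad \mu(\xi)=\|u(\xi)-P_Vu(\xi)\|^2. \tag{1}$$
Each $\mu(\xi)$ is the expectation of a squared residual at a random point, so (1) is a bandit problem with $K$ arms. We denote its value by $\mu^\star=\sigma(V)^2$.

The greedy reduced basis method solves (1), computes the selected function (a *snapshot*), adds it to $V$, and starts again. Its benchmark is the Kolmogorov width $d_k=\inf_{\dim W\le k}\sigma(W)$. It is enough to select parameters $\hat\xi$ such that
$$\mu^\star-\mu(\hat\xi)\le\tau\mu^\star \tag{2}$$
for a fixed $\tau\in(0,1)$. Indeed, by [4, 9], the successive spaces $V_k$ then satisfy
$$d_k\le (k+1)^{-\alpha}\ \text{ for all }k\ge0\quad\Longrightarrow\quad \sigma(V_k)\le C_{\alpha,\tau}\,k^{-\alpha}\ \text{ for all }k\ge1. \tag{3}$$

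We are interested in the case where the functions are accessed through costly samples. We assume $|u(\xi)|\le1$. An *evaluation* at a chosen pair $(\xi,x)$ returns $u(\xi)(x)+\zeta$. The noise $\zeta$ is drawn afresh, from a law that may depend on $(\xi,x)$. It belongs to $SG(\gamma)$, meaning that $\mathbb E e^{s\zeta}\le e^{\gamma s^2/2}$ for all real $s$, with $\gamma\in[0,1]$ known. Exact evaluations correspond to $\gamma=0$, and unbiased Monte-Carlo samples in $[-1,1]$ to $\gamma=1$.

The complexity $\mathcal M$ is the total number of evaluations. Snapshots are counted separately, and computations on functions that are already known are free. An algorithm is $(\tau,\lambda)$-PAC in relative precision if (2) holds with probability at least $1-\lambda$.

Billaud-Friess, Macherey, Nouy and Prieur [2] proposed PAC algorithms in relative precision for general arms. In [3] they applied them to reduced bases and obtained a weak greedy algorithm with high probability, assuming that a quasi-optimal approximation of each $u(\xi)$ in $V$ is available. Blel, Ehrlacher and Lelièvre [5] obtained the weak greedy property for plain Monte-Carlo estimates with sufficiently many samples. Random training sets are studied in [6], and adaptive sampling for matrix approximation in [14]. To our knowledge, the optimal number of evaluations was not known.

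In the present noise model, the approach of [3] meets two obstacles. Fitting one function to accuracy $\varepsilon$ takes about $\gamma n/\varepsilon^2$ evaluations. Moreover, the product of two independent noisy residuals has a variance of order at least $\gamma^2$, however small its mean. Averaging it costs $\gamma^2/\varepsilon^4$ evaluations for each competitive parameter at each step.

We show that neither cost is necessary. For $n\le\varepsilon^{-2}$, and up to logarithmic factors, the complexity of the whole construction is
$$K\,\frac{1+\gamma\sqrt n}{\varepsilon^2}. \tag{4}$$
The upper bound is Theorem 3.3. The lower bound, Theorem 4.2, holds for all adaptive algorithms, even if their output is not spanned by snapshots.

Several ingredients have precedents. We use the weighted least squares of [7]. The factor $\sqrt n$ is familiar from the estimation of quadratic functionals [12]. Kong and Valiant [13] obtained it for the unexplained variance in regression, with an additional term that would be $\varepsilon^{-4}$ here. We remove that term by combining randomized truncation [16] with an adaptive number of replications, in the spirit of [11]. The lower bound rests on a noisy version of the Gaussian distinguishing problem of Aaronson and Ambainis [1].

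Section 2 constructs a Monte-Carlo estimate of one projection error. Section 3 derives from it a PAC algorithm for (1) and a greedy algorithm. Section 4 states the lower bounds, which are proved in the appendices.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The notation $\tilde O$ hides a universal constant and a fixed power of the logarithms of the parameters involved, including $1/\lambda$.

## 2 Monte-Carlo estimate of a projection error

In this section the parameter is fixed, and we write $u$ and $\mu=\|u-P_Vu\|^2$. Given $\Delta\in(0,1/2]$ and a number $A\ge\max(\mu,\Delta)$, the aim is to estimate $\mu$ within $\Delta$.

Let $\varphi=(\varphi_1,\dots,\varphi_n)^T$ be an orthonormal basis of $V$, and set
$$k(x)=|\varphi(x)|^2,\qquad \omega=\frac{2}{1+k/n},\qquad d\nu=\omega^{-1}d\rho .$$
Then $\nu$ is a probability measure, $\omega\le2$ and $\omega k\le2n$. If $n=0$, we take $\omega=1$ and all the fits below are zero. We recall a case of the matrix Chernoff inequality.

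**Theorem 2.1** ([17], see also [7]). *Let $x_1,\dots,x_m$ be i.i.d. with law $\nu$, and let $G=\frac1m\sum_i\omega(x_i)\varphi(x_i)\varphi(x_i)^T$. Then $\mathbb P(\lambda_{\min}(G)<1/2)\le n\,e^{-m/(16n)}$.*

### 2.1 Construction of the estimate

We first need an unbiased estimate of a squared mean whose variance is small when the mean is small. Let $J=\lceil\log_2(1/\Delta)\rceil$.

**Lemma 2.2.** *Consider i.i.d. samples $\theta+\zeta$, with $|\theta|\le2$ and $\zeta\in SG(\gamma)$. Using at most $12J^2$ samples on average, one can generate a random variable $S$ such that*
$$\mathbb E S=\theta^2,\qquad \mathbb E S^2\le C(\theta^4+\gamma\theta^2+\Delta).$$

*Proof.* If $\gamma=0$, square one sample. Otherwise let $t_j=\sqrt{\gamma2^{-j}}$ and proceed as follows for $j=0,\dots,J$.

- Compute the mean $\bar y_j$ of $4J2^j$ new samples.
- If $|\bar y_j|\ge2t_j$ or $j=J$, return $S=2^j\bar y'\bar y''$, where $\bar y'$ and $\bar y''$ are the means of two new batches of size $2^j$.
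- Otherwise toss a fair coin. On tails return $S=0$, and on heads go to the next level.

Level $j$ is reached with probability at most $2^{-j}$. The average cost is thus at most $(J+1)(4J+2)\le12J^2$.

Let $\ell$ be the level at which the procedure would stop if all tosses were heads. Given $\ell$, this level is reached with probability $2^{-\ell}$. Hence $\mathbb ES=\theta^2$ and
$$\mathbb ES^2\le\mathbb E\big[2^\ell(\theta^2+\gamma2^{-\ell})^2\big]\le2\,\mathbb E\big[2^\ell\theta^4+\gamma t_\ell^2\big].$$

Suppose that $|\bar y_j-\theta|\le t_j$ for all $j$. If $\ell\ge1$, then $|\theta|\le3t_{\ell-1}$, that is, $2^\ell\theta^2\le18\gamma$. If $\ell<J$, then $t_\ell\le|\theta|$. Since $\gamma t_J^2\le\Delta$, in all cases
$$2^\ell\theta^4+\gamma t_\ell^2\le\theta^4+19\gamma\theta^2+\Delta .$$
The complementary event has probability at most $2(J+1)e^{-2J}$. It contributes at most $C2^J(J+1)e^{-2J}\le C2^{-J}\le C\Delta$. ∎

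For a large enough universal constant $C_0$, let
$$m=\Big\lceil C_0\Big(\frac A{\Delta^2}+\frac{\gamma\sqrt n+nA}{\Delta}+n\log(n+1)\Big)\Big\rceil. \tag{5}$$

**Algorithm 1 (estimate of a projection error).**

1. Draw $x_1,\dots,x_m$ from $\nu$. If $\lambda_{\min}(G)<1/2$, return $0$.
2. Evaluate $u$ twice at each $x_i$, with results $y_i$ and $y_i'$. Let $v\in V$ minimize $\sum_i\omega(x_i)(y_i-v(x_i))^2$, and define $v'$ in the same way from the $y_i'$.
3. Set $g=(v+v')/2$ and $h=(v-v')/2$. Let $\bar g$ be $g$ clipped to $[-1,1]$.
4. Generate $m$ independent copies of the following variable $Z$. Draw $x\sim\nu$. Apply Lemma 2.2 to evaluations at $x$ minus $\bar g(x)$, which gives $S$. Take one more evaluation $y$ at $x$, and set
$$Z=\omega(x)\big[S+2(y-\bar g(x))(\bar g(x)-g(x))\big].$$
5. Return $\overline Z_m+\|\bar g-g\|^2-\|h\|^2$, where $\overline Z_m$ is the empirical mean of these copies.

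A run that would exceed $300mJ^2$ evaluations is interrupted and returns $0$. We denote by $\hat\mu(A,\Delta,\delta)$ a median of $\lceil8\log(1/\delta)\rceil$ independent runs.

### 2.2 Accuracy and complexity

**Proposition 2.3.** *Let $\delta\in(0,1/2]$ and $A\ge\max(\mu,\Delta)$. The estimate $\hat\mu(A,\Delta,\delta)$ uses at most $CmJ^2\log(1/\delta)$ evaluations, and*
$$\mathbb P\big(|\hat\mu(A,\Delta,\delta)-\mu|\le\Delta\big)\ge1-\delta.$$

*Proof.* The bound on the cost holds by construction. By Hoeffding's inequality, it suffices to show that one run fails with probability at most $1/4$. A run uses at most $15mJ^2$ evaluations on average, so it is interrupted with probability at most $1/20$. We now analyze the run without interruption.

*The design.* Let $v_0$ be the fit that noiseless data would give. The coordinates of $v_0-P_Vu$ are $G^{-1}b$, where
$$b=\frac1m\sum_i\omega(x_i)(u-P_Vu)(x_i)\varphi(x_i).$$
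The summands are centered and $\omega k\le2n$, so $\mathbb E|b|^2\le2n\mu/m$. By Theorem 2.1 and Markov's inequality, with probability at least $19/20$,
$$\lambda_{\min}(G)\ge1/2,\qquad\|v_0-P_Vu\|^2\le320\,nA/m\le\Delta/4.$$
We condition on such a design. The function $r=u-v_0$ then satisfies
$$\mu\le\|r\|^2\le\mu+\Delta/4\le2A. \tag{6}$$

*The two fits.* The errors $w=v-v_0$ and $w'=v'-v_0$ are independent. Let $f\in L^2(\rho)$, and let $a$ be the coordinate vector of $P_Vf$. Then
$$\langle w,f\rangle=\frac1m\sum_i\omega(x_i)\,\zeta_i\,\varphi(x_i)^TG^{-1}a.$$
The squared coefficients of the $\zeta_i$ sum to at most $\frac2m a^TG^{-1}a\le\frac4m|a|^2$. Therefore
$$\langle w,f\rangle\in SG(4\gamma\|f\|^2/m),\qquad w(x)\in SG(4\gamma k(x)/m), \tag{7}$$
where the second statement corresponds to $a=\varphi(x)$. The same bounds hold for $w'$ and for $\bar w=(w+w')/2$. In particular, $\mathbb E\|w'\|^2\le4\gamma n/m$ and $\mathbb E\langle w,w'\rangle^2\le16\gamma^2n/m^2$.

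Now consider
$$I=\|u-g\|^2-\|h\|^2=\langle u-v,u-v'\rangle=\|r\|^2-\langle r,w+w'\rangle+\langle w,w'\rangle.$$
From (6), (7) and $\gamma\le1$, we get
$$\mathbb E(I-\|r\|^2)^2\le C\big(A/m+\gamma^2n/m^2\big). \tag{8}$$

*The last stage.* Given the fits, $\mathbb EZ=\|u-\bar g\|^2+2\langle u-\bar g,\bar g-g\rangle$. The output thus has conditional expectation $I$.

Put $\theta=u-\bar g$ and $t=|u-g|$. Since $\bar g$ lies between $u$ and $g$, we have $|\theta|\le\min(2,t)$ and $|\bar g-g|\le t$. Lemma 2.2 gives
$$\mathbb E[Z^2\mid v,v']\le C\int\omega\,(\theta^2t^2+\gamma t^2+\Delta)\,d\rho .$$
We have $t\le|r|+|\bar w|$. Distinguishing whether or not $|r|\ge|\bar w|$, we find
$$\theta^2t^2\le16r^2+16\bar w^4,\qquad\gamma t^2\le2r^2+2\gamma\bar w^2.$$
By (7), $\gamma\,\mathbb E\|\bar w\|^2\le4\gamma^2n/m$. Since $m\ge n$, we also have
$$\mathbb E\int\omega\bar w^4\,d\rho\le C\frac{\gamma^2}{m^2}\int\omega k^2d\rho\le C\frac{\gamma^2n^2}{m^2}\le C\frac{\gamma^2n}m.$$
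Hence $\mathbb EZ^2\le C(A+\gamma^2n/m)$. The mean square distance between the output and $I$ therefore obeys the same bound as (8).

By (5), this bound is at most $C\Delta^2/C_0$. For $C_0$ large, the output is within $\Delta/2$ of $\|r\|^2$ with probability at least $19/20$. In view of (6), the total failure probability is at most $3/20$. ∎

**Remark 2.4.** When the term $\gamma\sqrt n/\Delta$ dominates in (5), the fits can have a squared error of order $\sqrt n\,\Delta$. This may far exceed $\mu$. The projection error is thus estimated without computing a quasi-optimal approximation of $u$.

## 3 PAC algorithms in relative precision

From now on, $\hat\mu_\xi(A,\Delta,\delta)$ denotes the estimate of Section 2 for the function $u(\xi)$ and the current space $V$, computed from new samples. We set
$$\Gamma(n,\tau,\sigma)=\frac1{\sigma^2}\Big(\frac1{\tau^2}+\frac{\gamma\sqrt n}\tau\Big)+\frac n\tau .$$
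The last term is dominated by the first when $n\le\sigma^{-2}$.

### 3.1 Adaptive algorithm for one step

The following algorithm combines successive elimination [10] with a stopping rule in relative precision, as in [2].

**Algorithm 2 (one step).** Set $\Xi_1=\Xi$ and $A_1=1$. For $j=1,2,\dots$, with $\Delta_j=2^{-j}$:

1. Compute $\hat\mu_\xi(A_j,\Delta_j,\lambda/(2Kj^2))$ for all $\xi\in\Xi_j$. Let $b_j$ be the largest value, attained at $\hat\xi$.
2. If $2\Delta_j\le\tau(b_j-\Delta_j)$, return $\hat\xi$.
3. Set $\Xi_{j+1}=\{\xi\in\Xi_j:\hat\mu_\xi\ge b_j-2\Delta_j\}$ and $A_{j+1}=\max(b_j,0)+\Delta_j$.

**Proposition 3.1.** *Assume $\mu^\star>0$, and let $\Delta(\xi)=\max(\mu^\star-\mu(\xi),\tau\mu^\star)$. With probability at least $1-\lambda$, Algorithm 2 returns a parameter satisfying (2), and*
$$\mathcal M=\tilde O\Big(\sum_{\xi\in\Xi}\Big[\frac{\mu^\star}{\Delta(\xi)^2}+\frac{\gamma\sqrt n+n\mu^\star}{\Delta(\xi)}\Big]\Big).$$
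*In particular, $\mathcal M=\tilde O\big(K\,\Gamma(n,\tau,\sigma(V))\big)$.*

*Proof.* As long as all estimates are accurate, the maximizers of $\mu$ remain active and $|b_j-\mu^\star|\le\Delta_j$. It follows that
$$\max(\mu^\star,\Delta_j)\le A_j\le\mu^\star+4\Delta_j .$$
Proposition 2.3 therefore applies to every estimate up to the first inaccurate one. The probability that there is an inaccurate estimate is at most $\sum_j\lambda/(2j^2)\le\lambda$. Suppose that there is none.

When the algorithm stops, $\mu^\star-\mu(\hat\xi)\le2\Delta_j\le\tau\mu^\star$. It stops at the latest when $\Delta_j\le\tau\mu^\star/4$. It discards $\xi$ at the latest when $4\Delta_j<\mu^\star-\mu(\xi)$. Thus $\xi$ is sampled only in rounds with $\Delta_j\ge\Delta(\xi)/8$. Summing (5) over these rounds and using $\Delta(\xi)\le\mu^\star$ gives the bound. ∎

### 3.2 Greedy algorithm

Restarting Algorithm 2 at each step could multiply the cost by the number of steps. However, projection errors decrease when $V$ grows, so old upper bounds stay valid. We exploit this with decreasing thresholds, a device known from submodular maximization [8].

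Let $\varepsilon\in(0,1/2]$ be the target accuracy. We allow inexact snapshots $\tilde u(\xi)$, with $\|\tilde u(\xi)-u(\xi)\|\le\varepsilon/16$.

**Algorithm 3 (greedy algorithm).** Set $V=\{0\}$, $A=1$ and $j=1$. While $A>\varepsilon^2$, perform the following pass.

1. For each $\xi\in\Xi$ in turn, compute $\hat\mu_\xi(A,\tau A/4,\lambda/(2Kj^2))$. If it exceeds $(1-\tau/2)A$, select $\xi$ and immediately add $\tilde u(\xi)$ to $V$.
2. Multiply $A$ by $1-\tau/4$ and increment $j$.

**Proposition 3.2.** *With probability at least $1-\lambda$, the following statements hold together.*

1. *Every selected parameter satisfies (2) for the current space, and has $\mu(\xi)>(1-3\tau/4)\varepsilon^2$.*
2. *If a selection occurs when the space is $V$, of dimension $n$, then the number of evaluations made since the start is $\tilde O\big(K\,\Gamma(n,\tau,\sigma(V))/\tau\big)$.*
3. *The final space satisfies $\sigma(V)\le\varepsilon$, and $\mathcal M=\tilde O\big(K\,\Gamma(\dim V,\tau,\varepsilon)/\tau\big)$.*

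*Proof.* We claim that $\mu^\star\le A$ as long as the estimates are accurate. This holds initially. In a pass, a parameter that is not selected has $\mu(\xi)\le(1-\tau/4)A$. A selected parameter has $\mu(\xi)\le\varepsilon^2/256\le(1-\tau/4)A$ once its snapshot is added. These bounds persist when $V$ grows, which proves the claim. As in Proposition 3.1, all estimates are then accurate with probability at least $1-\lambda$.

On this event, a parameter has $\mu(\xi)>(1-3\tau/4)A$ when it is selected. This gives the first statement. The claim also gives $\sigma(V)\le\varepsilon$ at the end.

By (5), a pass at level $A$ in dimension at most $n$ costs $\tilde O(K\Gamma(n,\tau,\sqrt A))$. Down to level $A$ there are at most $1+4\tau^{-1}\log(1/A)$ passes, and the inverses of their levels sum to at most $4/(\tau A)$. Both cost bounds follow, because $A\ge\sigma(V)^2$ and $A>\varepsilon^2$ during every pass. ∎

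For fixed $\tau$, the first $n$ greedy steps together thus obey the same bound as the last step alone. We can now state the main upper bound.

**Theorem 3.3.** *Assume $d_n\le\varepsilon/16$ for some $n\ge1$, and let $n'=\lceil3n\log_2(1/\varepsilon)\rceil$. In each case below, with probability at least $1-\lambda$, one obtains a space $V$ of dimension at most $n'$ with the stated properties.*

1. *With at most $n'$ snapshots, $\sigma(V)\le\varepsilon$ and*
$$\mathcal M=\tilde O\Big(K\Big[\frac{1+\gamma\sqrt n}{\varepsilon^2}+n\Big]\Big). \tag{9}$$
2. *If $D$ has $N$ points, the same accuracy is reached without any snapshot, using $\tilde O\big(Nn(1+\gamma/\varepsilon^2)\big)$ additional evaluations.*
3. *Let $(\Xi,\pi)$ be any probability space, with $\xi\mapsto u(\xi)$ measurable, and let $\beta\in(0,1)$. With at most $n'$ snapshots, $\pi\{\xi:\operatorname{dist}(u(\xi),V)>\varepsilon\}\le\beta$, and (9) holds with $K$ replaced by $n/\beta$.*

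*Only the third case requires the knowledge of $n$.*

*Proof.* 1. Run Algorithm 3 with $\tau=1/2$. By Proposition 3.2, each snapshot is at distance at least $(\sqrt{5/8}-1/16)\varepsilon\ge\varepsilon/\sqrt2$ from the span of the previous ones. The snapshots have norm at most $2$ and lie within $\varepsilon/8$ of a space of dimension at most $n$. By Lemma A.1, there are at most $n'$ of them. Proposition 3.2 then gives (9).

2. Run the algorithm with $\lambda/2$. Build each snapshot by averaging $1+\lceil C\gamma\varepsilon^{-2}\log(4NK/\lambda)\rceil$ evaluations at each point of $D$. As long as estimates and snapshots are accurate, a parameter is selected at most once. A union bound then shows that all snapshots are accurate within $\varepsilon/16$, except with probability $\lambda/2$.

3. Draw $K$ independent parameters from $\pi$, where $K=\tilde O(n/\beta)$ is chosen so that
$$(K+1)^{n'}e^{-\beta(K-n')}\le\lambda/2 .$$
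Apply the first case to them, with exact snapshots and $\lambda/2$. We conclude by sample compression [15]. Fix a set of at most $n'$ indices and condition on the corresponding parameters. If the span of their snapshots violates the conclusion, it approximates all the other sampled functions within $\varepsilon$ with probability at most $e^{-\beta(K-n')}$. There are at most $(K+1)^{n'}$ such index sets. ∎

## 4 Optimality results

In this section $D$ has $N$ points, $\rho$ is uniform, and the noise is Gaussian with variance $\gamma$. Algorithms may be randomized and fully adaptive. An algorithm *has budget $M$* if it is stopped after at most $M$ evaluations. This matches the high-probability cost bounds of Section 3.

### 4.1 One greedy step

**Theorem 4.1.** *There are universal constants $c,C$ with the following property. Let $n\ge1$, $K\ge200$, $\tau\in(0,1/8]$, $\sigma\in(0,1/2]$ and $N=\lceil Cn/(\tau\sigma)^2\rceil$, and assume $\sigma^2\log N\le c$. There is a space $V$ of dimension $n$ for which the following holds. If an algorithm with budget $M$ and no snapshots achieves (2) with probability at least $3/4$, for every family with $|u(\xi)|\le1$ and $\sigma^2/2\le\mu^\star\le2\sigma^2$, then*
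$$M\ge c\,\frac K{\sigma^2}\Big(\frac1{\tau^2}+\frac{\gamma\sqrt n}{\tau\log N}\Big).$$

*Proof.* See Appendix B. ∎

### 4.2 The whole construction

Call a family *admissible* if $d_n=0$ and all its members satisfy
$$|u(\xi)|\le1,\qquad\|u(\xi)\|\le30\varepsilon. \tag{10}$$

**Theorem 4.2.** *There are universal constants $c,C$ with the following property. Let $2\le n\le N$ and $C\log N\le\varepsilon^{-2}\le N/(C\log N)$. Consider an algorithm with budget $M$ that uses at most $K/200$ exact snapshots and returns an arbitrary space $W$ of dimension at most $N/10$.*

1. *Let $q\le n/2$ be a divisor of $K$. Suppose that for every admissible family, with probability at least $3/4$, fewer than $q/8$ parameters have $\operatorname{dist}(u(\xi),W)>\varepsilon$. For $q=1$, this requirement is $\sigma(W)\le\varepsilon$. Then*
$$M\ge c\,\frac K{\varepsilon^2}\Big(1+\frac{\gamma\sqrt n}{\log N}\Big).$$
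2. *Suppose that $K\ge n$, that no snapshot is used, and that $\mathbb P(\sigma(W)\le\varepsilon)\ge3/4$ for every admissible family. Then also $M\ge cNn(1+\gamma/\varepsilon^2)$.*

*Proof.* See Appendix B. ∎

**Corollary 4.3.** *Let $\alpha\ge1/2$, let $C_\alpha$ be a sufficiently large constant, and let $\varepsilon$ be small enough. Assume $K\ge200C_\alpha\varepsilon^{-1/\alpha}$. Consider algorithms whose number of snapshots and output dimension are at most $C_\alpha\varepsilon^{-1/\alpha}$. Require accuracy $\varepsilon$ with probability at least $3/4$ for every $(D,\rho)$, every noise in $SG(\gamma)$, and every family with $|u(\xi)|\le1$ and $d_k\le(k+1)^{-\alpha}$ for all $k$. The smallest possible budget is*
$$K\,\varepsilon^{-2}\big(1+\gamma\,\varepsilon^{-1/(2\alpha)}\big),$$
*up to a constant depending on $\alpha$ and a power of $\log(K/\varepsilon)$.*

*Proof.* Run Algorithm 3 with $\tau=1/2$ and exact snapshots. Selections occur only while $\sigma(V)\ge\varepsilon/\sqrt2$. By (3), there are at most $C_\alpha\varepsilon^{-1/\alpha}\le C_\alpha\varepsilon^{-2}$ of them. Proposition 3.2 gives the upper bound.

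For the lower bound, apply Theorem 4.2 with $q=1$, $N=\lceil\varepsilon^{-3}\rceil$ and $n=\lfloor(30\varepsilon)^{-1/\alpha}\rfloor$. Admissible families belong to the class, since $d_k\le30\varepsilon\le(k+1)^{-\alpha}$ for $k<n$. ∎

### 4.3 Summary of the complexity bounds

The table lists the optimal complexities up to logarithmic factors. It applies in the ranges of Theorems 4.1 and 4.2, with $n\le\sigma^{-2}$ in the first row and $n\le\varepsilon^{-2}$ in the others. In the last three rows, $n'$ is assumed to respect the limits that Theorem 4.2 puts on snapshots and dimension.

| Task | Number of evaluations |
|---|---|
| One step at relative precision $\tau$ | $K(\tau^{-2}+\gamma\sqrt n\,\tau^{-1})/\sigma^2$ |
| Reduced space, with snapshots | $K(1+\gamma\sqrt n)/\varepsilon^2$ |
| Reduced space, from evaluations only | $K(1+\gamma\sqrt n)/\varepsilon^2+Nn(1+\gamma/\varepsilon^2)$ |
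| Arbitrary $\Xi$, all but a fraction $\beta$ | $(n/\beta)(1+\gamma\sqrt n)/\varepsilon^2$ |

The lower bound in the last row is Theorem 4.2 with $q=\lfloor n/2\rfloor$, $K=q\lfloor1/(9\beta)\rfloor$ and $\pi$ uniform, for $\beta\le1/9$.

We have not determined the exact logarithmic factors, nor the role of the term $Kn$ in (9) when $n>\varepsilon^{-2}$. The lower bounds concern access through point evaluations and snapshots. They do not exclude gains from additional structure, such as smoothness in $\xi$ or a simulator whose noise decreases with the residual.

## A Intermediate results

The first lemma is a determinant argument of the kind used in [9].

**Lemma A.1.** *Let $\varepsilon\le1/2$ and $n\ge1$. Let $f_1,\dots,f_m$ have norm at most $2$ and lie within $\varepsilon/8$ of a space of dimension at most $n$. If each $f_i$ is at distance at least $\varepsilon/\sqrt2$ from the span of its predecessors, then $m\le3n\log_2(1/\varepsilon)$.*

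*Proof.* We may assume $m\ge2n$. The Gram matrix of the $f_i$ has determinant at least $(\varepsilon^2/2)^m$. Its trace is at most $4m$, and its $m-n$ smallest eigenvalues sum to at most $m\varepsilon^2/64$. The arithmetic-geometric mean inequality gives
$$(\varepsilon^2/2)^m\le(4m/n)^n(\varepsilon^2/32)^{m-n}.$$
Since $(m/n)^n\le2^m$, we get $8^m\le(128/\varepsilon^2)^n$, which implies the claim. ∎

The remaining lemmas use the setting of Section 4. Functions are vectors of $\mathbb R^N$, with $\|f\|^2=\frac1N\sum_xf(x)^2$. A *transcript* consists of the internal randomness, the queries and the answers.

**Lemma A.2.** *Let $\gamma>0$ and $N\ge2$. Let $\Sigma$ be a covariance matrix such that every entry of $\Sigma-a^2I$ is at most $\eta$ in absolute value. Consider a procedure making at most $T\le c\gamma/(\eta\sqrt{\log N})$ adaptive evaluations of a function $u$. The laws of its transcript under $u\sim\mathcal N(0,\Sigma)$ and $u\sim\mathcal N(0,a^2I)$ are within $1/100$ in total variation.*

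*Proof.* By scaling, take $\gamma=1$. We may assume that exactly $T\ge1$ evaluations are made.

Let $(m_t,\Sigma_t)$ and $(m_t^0,\Sigma_t^0)$ be the posterior means and covariances under the two priors, computed from the same first $t$ answers. After an answer $y$ at $x$, the first pair is updated by
$$L=\frac{\Sigma_t(\cdot,x)}{1+v},\qquad m_{t+1}=m_t+L\,(y-m_t(x)),\qquad\Sigma_{t+1}=\Sigma_t-(1+v)LL^T,$$
where $v=\Sigma_t(x,x)$. The second pair is updated in the same way, with $v^0$ and $L^0$. The matrix $\Sigma_t^0$ is diagonal. Hence $L^0$ vanishes outside $x$, and $0\le L^0(x)\le1$.

*Covariances.* Let $\eta_t$ be the largest absolute value of an entry of $\Sigma_t-\Sigma_t^0$. The update has the following effects.

- An entry of $\Sigma_t$ outside row and column $x$ changes by at most $\eta_t^2$, while the same entry of $\Sigma_t^0$ is unchanged.
- An off-diagonal entry of $\Sigma_t$ in row or column $x$ is divided by $1+v$.
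- In both matrices, the entry $(x,x)$ is transformed by the 1-Lipschitz map $s\mapsto s/(1+s)$.

Therefore $\eta_{t+1}\le\eta_t+\eta_t^2$. Since $T\le1/(4\eta)$, induction gives $\eta_t\le2\eta\le1/2$ for all $t\le T$.

*Means.* We work under the first prior. Given the past, $e=y-m_t(x)$ has law $\mathcal N(0,1+v)$. The difference $b_t=m_t-m_t^0$ satisfies
$$b_{t+1}(z)=(1-L^0(z))\,b_t(z)+(L(z)-L^0(z))\,e .$$
The conditional variance of the last term is $\Sigma_t(z,x)^2/(1+v)$ if $z\ne x$. It is $(v-v^0)^2/((1+v)(1+v^0)^2)$ if $z=x$. Both are at most $4\eta^2$.

The factor $1-L^0(z)$ is predictable and lies in $[0,1]$. By induction, $\mathbb E\cosh(s\,b_t(z))\le e^{2s^2\eta^2t}$ for all real $s$. Thus $\mathbb P(|b_t(z)|>r)\le2e^{-r^2/(8\eta^2t)}$, and
$$\mathbb E\max_zb_t(z)^2\le C\eta^2t\log N.$$

*Relative entropy.* Under the two priors, the conditional laws of the next answer are $\mathcal N(m_t(x),1+v)$ and $\mathcal N(m_t^0(x),1+v^0)$. Their Kullback–Leibler divergence is at most $b_t(x)^2/2+2\eta^2$. By the chain rule, the divergence between the transcripts is at most $C\eta^2T^2\log N$. Pinsker's inequality gives the result for $c$ small enough. ∎

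We apply this lemma with the following matrix. For every integer $r\ge1$, there is a positive semidefinite $N\times N$ matrix $H_r$ such that
$$\operatorname{rank}H_r\le r,\qquad H_r(x,x)=1,\qquad|H_r(x,z)|\le2\sqrt{(\log N)/r}\quad(x\ne z). \tag{11}$$
Indeed, take the Gram matrix of $N$ independent uniform vectors of $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, each pair violates the last bound with probability at most $2/N^2$, and there are fewer than $N^2/2$ pairs.

The next lemma passes from one function to many. Two priors $\pi_0,\pi_1$ on $\mathbb R^N$ are *$T$-close* if, for every procedure with at most $T$ evaluations, the two laws of the transcript are within $1/10$ in total variation. A parameter becomes *exposed* when the algorithm requests its snapshot, or requests an evaluation that would bring its number of evaluations above $T$.

**Lemma A.3.** *Let $\pi_0,\pi_1$ be $T$-close. Split $\Xi$ into $q$ groups of equal size, and mark one parameter in each group, uniformly and independently. Draw the marked functions from $\pi_1$ and the others from $\pi_0$, independently. If an algorithm uses at most $KT/200$ evaluations and $K/200$ snapshots, the expected fraction of marked parameters that it exposes is at most $3/10$.*

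*Proof.* At most $K/100$ parameters are exposed. Hence at most $q/10$ groups contain more than $K/(10q)$ exposed parameters.

Fix a group. Let $E$ be the event that its marked parameter is among the first $\lfloor K/(10q)\rfloor$ parameters of the group to be exposed. By simulating all the other functions, one can decide $E$ with at most $T$ evaluations of the marked function. If that function were drawn from $\pi_0$, the run would be independent of the position of the mark, and $E$ would have probability at most $1/10$. Thus $\mathbb P(E)\le2/10$. Averaging over the groups and adding the exceptional ones gives $3/10$. ∎

Finally, we need two priors that are hard to approximate. Let $a=3\varepsilon$. The *white* prior is $\mathcal N(0,a^2I)$. The *sparse* prior has independent symmetric coordinates in $\{-1,0,1\}$, each nonzero with probability $a^2$.

**Lemma A.4.** *Under the assumptions of Theorem 4.2, let $u$ be drawn from one of these priors, independently of the other functions. Condition on a transcript containing no snapshot of $u$. Suppose that the number of evaluations of $u$ is at most $\frac N{10}\max(1,\gamma/a^2)$ in the white case, and at most $N/10$ in the sparse case. Then $\operatorname{dist}(u,W)\le\varepsilon$ has conditional probability at most $1/5$.*

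*Proof.* The transcript determines $W$. For $U\subset D$, let $Q_U$ be the orthogonal projector onto $\{f1_U:f\in W\}$. Then
$$\operatorname{dist}(u,W)^2\ge\|u1_U\|^2-\|Q_U(u1_U)\|^2. \tag{12}$$

In the white case, the coordinates are conditionally independent and Gaussian. Let $U$ be the set of points evaluated at most $\gamma/a^2$ times. It has at least $0.9N$ elements, and each has conditional variance at least $a^2/2$. By Anderson's inequality, the right side of (12) stochastically dominates $\frac{a^2}{2N}\chi^2_{\lceil0.8N\rceil}$. Since $N$ is large, this exceeds $a^2/9=\varepsilon^2$ with probability at least $0.99$.

In the sparse case, let $U$ be the set of points never evaluated. Its coordinates keep their prior law. Since $Na^2$ is large, Chebyshev's inequality gives $\|u1_U\|^2\ge0.8a^2$ with probability at least $0.99$. Moreover,
$$\mathbb E\|Q_U(u1_U)\|^2\le a^2\dim W/N\le a^2/10,$$
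so this term exceeds $0.6a^2$ with probability at most $1/6$. Outside these two events, the right side of (12) is at least $0.2a^2>\varepsilon^2$. ∎

## B Proofs of Theorems 4.1 and 4.2

### Proof of Theorem 4.1

Let $V$ be a space of dimension $n$ containing the range of $H_n$. Put $p_1=\sigma^2$ and $p_0=(1-4\tau)\sigma^2$. We use one pair of priors for each term of the bound.

*First pair, used if $\gamma>0$.* Take
$$\pi_1=\mathcal N(0,p_1I),\qquad\pi_0=\mathcal N(0,\,p_0I+4\tau\sigma^2H_n).$$
By (11) and Lemma A.2, the transcripts are within $1/100$ for $T=c\gamma\sqrt n/(\tau\sigma^2\log N)$. Under $\pi_i$, the variable $\operatorname{dist}(u,V)^2$ has the law of $p_i\chi^2_{N-n}/N$.

*Second pair.* Under $\pi_i$, let the coordinates be independent and symmetric in $\{-1,0,1\}$, each nonzero with probability $p_i$. Revealing one new coordinate exactly contributes at most $C\tau^2\sigma^2$ to the Kullback–Leibler divergence. Noisy answers can be simulated from exact values. The transcripts are therefore within $1/100$ for $T=c/(\tau\sigma)^2$. Under $\pi_i$, the variable $\|u\|^2$ has mean $p_i$ and variance at most $p_i/N$, and $\mathbb E\|P_Vu\|^2=p_in/N$.

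For both pairs, the choice of $N$ and the condition $\sigma^2\log N\le c$ ensure that
$$|u|\le1,\qquad|\operatorname{dist}(u,V)^2-p_i|\le\tau p_i$$
with $\pi_i$-probability at least $0.98$. Condition each $\pi_i$ on this event. The conditioned priors are $T$-close.

Draw the family as in Lemma A.3 with $q=1$. The marked parameter has $\mu(\xi)\in[(1-\tau)\sigma^2,(1+\tau)\sigma^2]$. All others have
$$\mu(\xi)\le(1-3\tau)\sigma^2<(1-\tau)^2\sigma^2 .$$
The family thus belongs to the class of the theorem, and only the marked parameter satisfies (2).

Count the returned parameter as one snapshot request, which is allowed because $K\ge200$. If $M\le KT/200$, Lemma A.3 bounds the success probability by $3/10$, a contradiction. Hence $M>KT/200$ for both values of $T$, which proves the theorem. ∎

### Proof of Theorem 4.2

We first note that up to $N$ independent draws from the white prior, or from the sparse prior, all satisfy (10) with probability at least $0.98$. The failure probability is at most $2N^2e^{-1/(2a^2)}+Ne^{-N}$ in the white case, and at most $Ne^{-Na^2}$ in the sparse case. Both are small by the assumptions on $\varepsilon$ and $N$.

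*First statement.* We again use two pairs of priors.

For the first pair, used if $\gamma>0$, let $\pi_1$ be the white prior. Let $\pi_0$ be $\mathcal N(0,a^2H_{\lfloor n/2\rfloor})$ conditioned on (10). The conditioning event has probability at least $0.98$, by Markov's inequality for the norm and a Gaussian tail bound for the coordinates. By (11) and Lemma A.2, the two priors are $T$-close for
$$T=\frac{c\gamma\sqrt n}{\varepsilon^2\log N}.$$
For $c$ small enough, $T\le N\gamma/(10a^2)$.

For the second pair, let $\pi_1$ be the sparse prior and $\pi_0$ the point mass at $0$. The two runs can be coupled until a nonzero coordinate is queried. The priors are therefore $T$-close for $T=1/(10a^2)\le N/10$.

For either pair, draw the family as in Lemma A.3. It spans a space of dimension at most $\lfloor n/2\rfloor+q\le n$. It is thus admissible with probability at least $0.98$, and the algorithm succeeds with probability at least $0.98\cdot\frac34>0.73$.

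Suppose that $M\le KT/200$. By Lemmas A.3 and A.4, the expected fraction of marked functions lying within $\varepsilon$ of $W$ is at most $3/10+1/5=1/2$. Success requires this fraction to exceed $7/8$. By Markov's inequality, that has probability at most $4/7<0.73$, a contradiction. Hence $M>KT/200$ for both values of $T$, which proves the first statement.

*Second statement.* Draw $n$ functions independently from the white prior, and set the others to zero. The family is admissible with probability at least $0.98$, so the success probability again exceeds $0.73$.

Suppose that $M\le\frac{nN}{10}\max(1,\gamma/a^2)$. Then one of these $n$ functions, determined by the transcript, satisfies the assumptions of Lemma A.4. The success probability is therefore at most $1/5$. This contradiction completes the proof. ∎
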